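\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Exact Average Run Lengths of Max-Type and Sum-Type Change-Point Procedures for Arbitrary Dimension and Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We study the max-type and sum-type stopping rules of Li (2021) for a change in the mean of Gaussian vectors. For both rules we prove that the time to a false alarm is asymptotically exponential, and we find the average run length (ARL) with relative error tending to zero. The result is uniform over all dimensions and all covariance matrices. It allows every growing window that is short compared with the ARL, and it accounts for the estimated variance. We also show that the formulas obtained by treating the statistics as normal are valid at threshold $a$ if and only if $a^3\tr(\Sigma^3)/\{\tr(\Sigma^2)\}^{3/2}\to0$. For long windows the max-type rule has a transition, beyond which its ARL is twice what the usual local analysis predicts.

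\section{Introduction}

Suppose that independent vectors $X_1,X_2,\ldots$ are monitored for a change in their mean. A stopping rule raises an alarm when a statistic crosses a threshold. The threshold is set through the average run length (ARL), which is the expected time to an alarm when nothing changes. Since false alarms are rare, an ARL formula requires control of the \emph{relative} error of a small probability, and a central limit theorem does not provide this.

For univariate normal data, Siegmund and Venkatraman (1995) obtained the exponential limit and the ARL of the generalized likelihood ratio rule. Related approximations for many independent streams were given by Siegmund, Yakir and Zhang (2011) and Xie and Siegmund (2013).

With dependent components, a common approach is to replace the statistics by a limiting Gaussian random field. Chen (2019) and Chu and Chen (2018) do this for nearest-neighbor statistics, with the split point kept away from the ends of the window, and then add a skewness correction. Li and Li (2023) use a Gumbel approximation for covariance changes. Ray Choudhury and Xie (2026) calibrate a kernel scan with a fixed window and growing dimension. For retrospective moving-sum tests, Li, Chen, Wang and Wu (2022) give a Gaussian approximation, and Wu (2026) calibrates by Gaussian quadratic forms under strong dependence.

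The closest work is Li (2021), who built a max-type and a sum-type rule from the U-statistic of Chen and Qin (2010). Theorem 1 of that paper states their ARLs when the dimension $p\to\infty$ and the covariance matrix $\Sigma$ has bounded eigenvalues. For the max-type rule it also requires the window length $H$ and the threshold $a$ to satisfy $H=O(a^2)$.

In this article we determine both ARLs with no condition on $p$ or $\Sigma$. The window may grow at any rate for the sum-type rule, and at any rate slower than the ARL for the max-type rule. One formula for each rule covers fixed dimension, factor models and weak dependence. As a consequence we find exactly when the normal approximation is valid, and we correct the formulas of Li (2021) within that range. To our knowledge these results are new, as is the transition for long windows. The general plan of tilting the measure and approximating the local field by random walks is classical (Pickands 1969; Siegmund 1985). The main work is to carry it out uniformly in $\Sigma$, although the tilted statistic need not be asymptotically normal.

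Section 2 recalls the rules and computes their variances. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Max-type and Sum-type Stopping Rules}

Throughout there is no change: the $X_i$ are independent $\mathrm N_p(\mu_0,\Sigma)$ with $\Sigma\ne0$. The first $n_0\ge H$ of them form a training sample. We write $\|\cdot\|$ for the Frobenius norm.

For $2\le k\le H-2$, let $B_k$ be the symmetric $H\times H$ matrix with zero diagonal whose entries for $i<j$ are
\[
\frac{H-k}{H(k-1)}\quad(j\le k),\qquad -\frac1H\quad(i\le k<j),\qquad \frac{k}{H(H-k-1)}\quad(i>k).
\]
Put $B=\sum_{k=2}^{H-2}B_k$. The U-statistic for the window ending at $n$ and split at $t=n-H+k$ is
\[
U_{t,n}=\sum_{i,j=1}^H(B_k)_{ij}\,X_{n-H+i}'X_{n-H+j}.
\]

\head{Proposition 1.} The variances of $U_{t,n}$ and $\sum_tU_{t,n}$ are $\sigma_t^2=2\|B_k\|^2\tr(\Sigma^2)$ and $\sigma^2=2\|B\|^2\tr(\Sigma^2)$. As $H\to\infty$, the eigenvalues of $B/H$ converge in $\ell^2$ to $1/\{j(j+1)\}$, $j\ge1$. In particular, $\|B\|^2\sim(\pi^2/3-3)H^2$.

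\medskip
Following Li (2021), we obtain $\tilde\sigma_t$ and $\tilde\sigma$ by replacing $\tr(\Sigma^2)$ with
\begin{equation}\label{est}
\widetilde{\tr(\Sigma^2)}=\mathrm{ave}\,(X_i'X_j)^2-2\,\mathrm{ave}\,(X_i'X_jX_j'X_k)+\mathrm{ave}\,(X_i'X_jX_k'X_l),
\end{equation}
where each average is over distinct indices in $\{1,\ldots,n_0\}$. With $t$ ranging from $n-H+2$ to $n-2$, the rules are
\begin{align*}
T_1(H,a)&=\inf\Bigl\{n-n_0:\ n>n_0,\ \max_t|U_{t,n}|>a\tilde\sigma_t\Bigr\},\\
T_2(H,b)&=\inf\Bigl\{n-n_0:\ n>n_0,\ \bigl|\textstyle\sum_tU_{t,n}\bigr|>b\tilde\sigma\Bigr\},
\end{align*}
where the first condition means that $|U_{t,n}|>a\tilde\sigma_t$ for some $t$.

Proposition 1 of Li (2021) gives $\sigma^2=\sum_t\sigma_t^2$, which omits the covariances and is too small by a factor of order $H$. The sum-type rule with that normalization is the rule above at threshold $b(\sum_k\|B_k\|^2)^{1/2}/\|B\|$, so the family of rules is the same.

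\section{Asymptotic Results}

\subsection{Average run length (ARL)}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put
\[
s_{1y}=\frac1{y(1-y)},\qquad s_{2y}=s_{1y}-2,\qquad
\psi(z)=\exp\Bigl\{-2\sum_{n\ge1}n^{-1}\Phi\bigl(-\sqrt{nz/2}\bigr)\Bigr\}.
\]
Thus $\psi(z)=z\nu(\sqrt{2z})$, where $\nu$ is the overshoot function of Siegmund (1985). The function $\psi$ is continuous and increasing, $\psi(z)\sim z$ as $z\to0$, and $\psi(\infty)=1$.

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma/\{2\tr(\Sigma^2)\}^{1/2}$. For a symmetric matrix $A$ with $\|A\|=1$ and eigenvalues $x_j$, let $Z(A)$ be distributed as $\sum_{i,j}\lambda_ix_j(\xi_{ij}^2-1)$, with $\xi_{ij}$ independent standard normal. The standardized statistics have these laws for $A_k=B_k/\|B_k\|$ and $A_S=B/\|B\|$. The \emph{saddlepoint} of $A$ at level $a$ is the $\theta>0$ that solves
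\begin{equation}\label{saddle}
\sum_jx_j^2\gamma(x_j)=a\theta,\qquad\text{where}\quad
\gamma(x)=\sum_{i=1}^p\frac{2\theta^2\lambda_i^2}{1-2\theta\lambda_ix},
\end{equation}
with all denominators positive. We write $w=a\theta$.

For the max-type rule, take $\theta$ and $w$ for a projection of rank one, so that $a=\sum_i2\theta\lambda_i^2/(1-2\theta\lambda_i)$. Define
\[
\Lambda_1(a)=\sum_{k=2}^{H-2}\P\{|Z(A_k)|>a\}\,\omega(k/H),\qquad
\omega(y)=\psi\Bigl(\frac{ws_{1y}}H\Bigr)\psi\Bigl(\frac{ws_{2y}}H\Bigr)\Phi\Bigl(\sqrt{w/s_{1y}}\Bigr).
\]
For the sum-type rule, take $\gamma$ for $A_S$ at level $b$, and define
\[
\Lambda_2(b)=\P\{|Z(A_S)|>b\}\,\psi(z),\qquad z=2\,[A_S^2\gamma(A_S)]_{11}.
\]
The probabilities here are tails of single weighted chi-square variables, so no simulation is needed to evaluate them.

\head{Theorem 1.} Let $H\to\infty$, and let $p\ge1$ and $\Sigma\ne0$ vary in any way. If $a\to\infty$, $n_0/a^2\to\infty$ and $H\Lambda_1(a)\to0$, then
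\[
\E_\infty\{T_1(H,a)\}=\frac{1+o(1)}{\Lambda_1(a)}.
\]
If $b\to\infty$ and $n_0/b^2\to\infty$, then
\[
\E_\infty\{T_2(H,b)\}=\frac{1+o(1)}{\Lambda_2(b)}.
\]
In each case $\Lambda_rT_r$ converges in law to the standard exponential distribution. If the true $\tr(\Sigma^2)$ is used in the rules, the conditions on $n_0/a^2$ and $n_0/b^2$ can be dropped.

\medskip
Here $\E_\infty$ is expectation under no change. The condition $H\Lambda_1\to0$ says that the window is short compared with the ARL. It holds for every $\Sigma$ if $\log H=o(a)$, and hence if $H=O(a^2)$.

The quantity $w$ governs the clustering of exceedances. It is close to $a^2$ in very high dimension and close to $a/\sqrt2$ when $p=1$. The two factors $\psi$ in $\omega$ come from small displacements of $t$ and $n$.

The factor $\Phi$ has a different origin. A short unusual stretch of data is compared with the past when it enters the window, and with the future when it leaves, almost $H$ steps later. If $H=o(w^2)$, one of these exceedances rarely brings the other, and the factor may be replaced by $1$. If $H/w^2\to\infty$, they occur together, and the factor may be replaced by $1/2$. In between, the pair has the extremal dependence of H\"usler and Reiss (1989). This effect cannot be seen from derivatives of the correlation function.

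\subsection{Range of the normal approximation}

Let $\rho=\tr(\Sigma^3)/\{\tr(\Sigma^2)\}^{3/2}$, and define two rates that do not involve $\Sigma$:
\begin{align*}
\Lambda_1^G(a)&=\frac{2a^3\phi(a)}H\int_0^1s_{1y}s_{2y}\,\nu\bigl(a\sqrt{2s_{1y}/H}\bigr)\,\nu\bigl(a\sqrt{2s_{2y}/H}\bigr)\,\Phi\bigl(a/\sqrt{s_{1y}}\bigr)\,dy,\\
\Lambda_2^G(a)&=\frac{12a\phi(a)}{(\pi^2-9)H}\ \nu\Bigl(a\sqrt{12/\{(\pi^2-9)H\}}\Bigr).
\end{align*}

\head{Theorem 2.} Let $H,a\to\infty$, let $p$ and $\Sigma\neq0$ vary in any way, and let $r=1$ or $2$. Then
\[
\Lambda_r(a)/\Lambda_r^G(a)\to1\quad\text{if and only if}\quad a^3\rho\to0.
\]
If $\liminf a^3\rho>0$, then $\liminf\Lambda_r/\Lambda_r^G>1$. If $a^3\rho\to\rho_0<\infty$ and $a\lambda_1\to0$, then
\[
\Lambda_r/\Lambda_r^G\to\cosh(\sqrt2\,t_r\rho_0/3),\qquad t_1=1,\quad t_2=\frac{10-\pi^2}{(\pi^2/3-3)^{3/2}}.
\]

\medskip
We always have $\rho\ge p^{-1/2}$, with equality for $\Sigma=I_p$. The normal formulas therefore require $p/a^6\to\infty$, and $p\to\infty$ with bounded eigenvalues is not enough. When they fail, they overstate the ARL.

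Even when $a^3\rho\to0$ and $H=O(a^2)$, the formula $1/\Lambda_1^G$ differs from that of Li (2021). It has a factor $2$ for the two-sided rule, and a factor $\sqrt2$ inside $\nu$, as in the formulas of Chu and Chen (2018). For $H=o(a^2)$ the earlier expression is asymptotically half the true ARL, because $\nu(x)\sim2/x^2$ as $x\to\infty$.

\section{Conclusion and discussion}

Theorem 1 gives the first-order false alarm behavior of both rules for every Gaussian covariance structure. Theorem 2 shows that a formula free of $\Sigma$ holds only in a limited range, outside which the spectrum must enter the calibration.

The results are asymptotic, and we report no simulations. We do not treat detection delays, non-Gaussian data, or estimation of the spectrum in $\Lambda_1$ and $\Lambda_2$. Our condition on $n_0$ has no counterpart in Li (2021), where the effect of the error of (\ref{est}) on the ARL is not analyzed.

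\section*{Appendix: Technical Details}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The rows of $B_k$ sum to zero. By invariance we may therefore take $\mu_0=0$ and $\Sigma=\mathrm{diag}(\lambda_i)$, with $2\sum\lambda_i^2=1$. For a matrix $D$ indexed by finitely many times, put
\[
Z(D)=\sum_{i,j}D_{ij}\{X_i'X_j-\E(X_i'X_j)\}.
\]
Matrices are padded with zeros when needed. The threshold is called $a$ for both rules, and $c,C$ are positive constants. A variable is \emph{subexponential} if its tails are at most $Ce^{-cx}$. For example, $Z(D)/\|D\|$ is subexponential.

We pass to subsequences freely. The lemmas hold along every sequence that satisfies their hypotheses, so they hold uniformly over families that satisfy the hypotheses uniformly.

\subsection*{A.1. Proof of Proposition 1}

The products $X_i'X_j$, $i<j$, are uncorrelated with variance $\tr(\Sigma^2)$. This gives both variances. Summing over $k$, we find for $i<j$ that
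\begin{equation}\label{Bij}
B_{ij}=\beta_j+\beta_{H+1-i}-\frac{H-3}H,\qquad
\beta_j=\frac{H-1}H\sum_{k=j}^{H-2}\frac1{k-1}=\log\frac Hj+O(1/j).
\end{equation}
By dominated convergence, the step function $B_{\lceil Hx\rceil,\lceil Hy\rceil}$ converges in $L^2([0,1]^2)$ to
\[
\mathcal K(x,y)=-\log(x\vee y)-\log(1-x\wedge y)-1.
\]
This kernel annihilates constants. If $\int f=0$, then $(\mathcal Kf)'(x)=-\{x(1-x)\}^{-1}\int_0^xf$. So $\mathcal K$ inverts the Legendre operator. Its eigenfunctions are the shifted Legendre polynomials, with eigenvalues $1/\{j(j+1)\}$, as in Anderson and Darling (1952). Hilbert--Schmidt convergence implies $\ell^2$ convergence of eigenvalues, which proves the proposition.

We record some consequences for $A=A_S$. Let $v$ be its leading unit eigenvector, and let $f_-$ and $f_+$ be its first and last columns. The matrix is invariant under time reversal, and every column has norm at most $CH^{-1/2}$. For $i=o(H)$, column $i$ of $B$ converges in $L^2$ to $-1-\log y$. This function has norm one, and its inner product with the eigenfunction $\sqrt3(1-2y)$ is $\sqrt3/2$. Hence
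\begin{equation}\label{edge}
H|f_\pm|^2\to3/(\pi^2-9),\qquad Hv_i^2\to3\quad\text{for } i=o(H).
\end{equation}

Let $A^{[h]}$ be $A$ shifted by $h$ time units. For $h>0$ put
\[
L_h=\one_{(H,H+h]}f_+'-\one_{(0,h]}f_-',\qquad L_{-h}=\one_{(-h,0]}f_-'-\one_{(H-h,H]}f_+'.
\]
Then
\begin{equation}\label{shift}
\|A^{[h]}-A\|^2\le C|h|/H,\qquad \|A^{[h]}-A-L_h-L_h'\|^2=o(|h|/H)\quad\text{if }h=o(H).
\end{equation}
To see this, take $0<h\le H$; negative $h$ follows by reversal. We have $0\le\beta_j-\beta_{j+h}\le C\log(1+h/j)$. The entries with both indices in the overlap of the windows therefore contribute at most
\[
CH^{-2}\sum_{j\le H}j\log^2(1+h/j)\le C(h/H)^2\log(eH/h).
\]
The other entries lie in the first $h$ rows and columns of $A$, or in the last $h$ rows and columns of $A^{[h]}$. When $h=o(H)$, these rows equal $f_-'$ and $f_+'$ respectively, up to $o(H^{-1/2})$ in norm, by the $L^2$ convergence of columns. The same convergence shows that the $h\times h$ corners contribute $o(h/H)$.

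\subsection*{A.2. Lemmas on Gaussian quadratic forms}

\head{Lemma 1.} Let $W=\sum_ic_i(\xi_i^2-1)$ be a sequence of finite sums with variance one and $\liminf\min_ic_i\ge0$. Along a subsequence, the density of $W$ converges uniformly on $[-1/2,1/2]$ to a continuous function that is positive at $0$.

\head{Proof.} Append zeros, order the coefficients decreasingly, and let $c_1\to\bar c_1$ and $c_2\to\bar c_2$. The law of $W$ is self-decomposable, and this class is closed under weak limits. Such laws are unimodal (Yamazato 1978), and absolutely continuous unless degenerate (Sato 1999, Theorem 27.13).

If $\bar c_1=2^{-1/2}$, the weak limit is $2^{-1/2}(\xi^2-1)$. Its density is strictly decreasing on $(-2^{-1/2},\infty)$, so the modes are eventually below $-0.6$. The distribution functions are then concave on $[-0.6,\infty)$, and their derivatives converge locally uniformly in the interior.

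If $\bar c_1<2^{-1/2}$ and $\bar c_2=0$, the sum over $i\ge2$ has a nondegenerate normal limit. Once its coefficients are at most $\delta$ in absolute value, its characteristic function is bounded by $(1+4\delta^2t^2)^{-c/\delta^2}$, which is integrable for small $\delta$. Its density thus converges uniformly on the line. Convolution with the first term preserves this.

If $\bar c_2>0$, the sum of the first two terms has a uniformly bounded density. That density converges locally uniformly away from $-\bar c_1-\bar c_2$, and the limit is positive to the right of this point. The remaining sum converges in law, with its first two moments, to a centered variable that is either atomless or zero. In the latter case $\bar c_1+\bar c_2\ge2^{-1/2}>1/2$. Bounded convergence in the convolution formula, applied along any convergent sequence in $[-1/2,1/2]$, completes the proof. $\square$

\medskip
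Let $A$ be symmetric with $\|A\|=1$, and let $a\to\infty$. Put $K(t)=\log\E e^{tZ(A)}$, so that (\ref{saddle}) reads $K'(\theta)=a$. Put $s^2=K''(\theta)$ and $r_{ij}=(1-2\theta\lambda_ix_j)^{-1}$.

Call $A$ \emph{regular} if $\theta$ exists, $\theta\lambda_1\le C$, and the eigenvalues can be labeled so that $|x_1|\ge1/2$ and $2\theta\lambda_1x_j\le1/2$ for $j\ge2$. Let $v$ be the unit eigenvector for $x_1$. Then all $r_{ij}\ge c$, and $r_{ij}\le2$ for $j\ge2$. The $r_{i1}$ may be unbounded, but (\ref{saddle}) gives $r_{i1}\le\max(2,8w)$ and $\theta\ge1/4$. Since $(\theta s)^2=\sum2\theta^2\lambda_i^2x_j^2r_{ij}^2$, we obtain
\begin{equation}\label{basic}
\gamma(x_j)\asymp\theta^2\ \ (j\ge2),\qquad \gamma(x_1)\asymp w\ge c\theta^2,\qquad a/4\le w\le Ca^2,\qquad c\sqrt w\le\theta s\le Cw.
\end{equation}

\head{Lemma 2.} Let $A$ be regular. Put $Y=\theta\{Z(A)-a\}$ and $\mu_A(D)=\tr\{DA\gamma(A)\}$, and fix a real $y$.
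\begin{itemize}
\item[(a)] $\P(Y>y)\sim e^{-y}f(0)e^{K(\theta)-w}/(\theta s)$, where $f(0)\asymp1$. Here $f$ is the density of $Y/(\theta s)$ under $d\P_\theta=e^{\theta Z(A)-K(\theta)}d\P$.
\item[(b)] Given $Y>y$, the variables $Y$ and $\{\theta Z(D)-\mu_A(D)\}/(\sqrt w\|D\|)$ are subexponential, uniformly in $D\neq0$.
\item[(c)] Let $L$ have bounded rank and norm, with $\|AL\|+\|L^2\|\to0$ and $2\tr\{L\gamma(A)L'\}/w\to\tau^2$. Suppose $\|\sqrt wD-L-L'\|\to0$. Given $Y>y$, the pair $(Y-y,\ \theta Z(D)-\mu_A(D))$ converges in law to independent standard exponential and $\mathrm N(0,\tau^2)$ variables.
\end{itemize}

\head{Proof.} We may take $D$ symmetric. In the eigenbasis of $A$,
\[
Z(D)=\sum_i\lambda_i\sum_{j,k}D_{jk}(\xi_{ij}\xi_{ik}-\delta_{jk}),
\]
and under $\P_\theta$ the $\xi_{ij}$ are independent $\mathrm N(0,r_{ij})$. Hence $\E_\theta\{\theta Z(D)\}=\mu_A(D)$.

(a) Under $\P_\theta$, the variable $Y/(\theta s)$ has the form in Lemma 1, with coefficients $(r_{ij}-1)/(2\theta s)\ge-1/(2\theta s)$. The claim follows from
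\[
\P(Y>y)=e^{K(\theta)-w}\Bigl\{\frac1{\theta s}\int_y^{\theta s/2}e^{-t}f\Bigl(\frac t{\theta s}\Bigr)dt+O(e^{-\theta s/2})\Bigr\}.
\]

(b) Let $Q$ be any quadratic form, centered under $\P_\theta$, with $\E_\theta Q^2\le1/400$. We claim that
\begin{equation}\label{transfer}
\E(e^{Q+Y/2}\mid Y>y)\le C.
\end{equation}
Tilt $\P_\theta$ further by $e^Q$, whose mean is bounded. In coordinates that are standard under $\P_\theta$, the new law is $\mathrm N(0,V)$ with $\|V-I\|\le0.1$. Under this law $Y/(\theta s)$ has mean in $[-0.1,0.1]$ and standard deviation in $[0.9,1.1]$, and its coefficients are at least $-o(1)$. By Lemma 1 its density is bounded on $[-1/4,1/4]$. The new expectation of $e^{-Y/2}\one(Y>y)$ is therefore at most $C/(\theta s)$. With (a), this proves (\ref{transfer}).

If $v'Dv=0$, then
\[
\mathrm{Var}_\theta\{\theta Z(D)\}=2\theta^2\sum_{i,j,k}\lambda_i^2D_{jk}^2r_{ij}r_{ik}\le Cw\|D\|^2,
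\]
because the term $j=k=1$ is absent. Now apply (\ref{transfer}) with both signs. A general $D$ is such a matrix plus $(v'Dv/x_1)A$, and $\theta Z(A)-\mu_A(A)=Y$.

(c) Put $G(D)=2\theta^2w^{-1}\sum_{i,j}D_{ij}X_i'\Sigma X_j$, whose mean under $\P_\theta$ is $\tr\{D\gamma(A)\}/w$. For every $D$,
\begin{equation}\label{G}
\E\{|G(D)-\E_\theta G(D)|\mid Y>y\}\le C\|D\|/\sqrt w.
\end{equation}
If $v'Dv=0$, this follows as in (b), using $\theta\lambda_1\le C$. For $D=vv'$, the difference $G(vv')-\theta Z(vv')/(wx_1)$ equals a constant minus $\theta(wx_1)^{-1}\sum_i\lambda_i\xi_{i1}^2/r_{i1}$. Its variance under $\P_\theta$ is $O(1/w)$, so (\ref{transfer}) and (b) give (\ref{G}).

Subtract from $L$ the multiple of $vv'$ that makes $\mu_A(L)=0$. The coefficient is $O(\|AL\|)\to0$, so the hypotheses still hold. By (b), it suffices to treat $S=2\theta w^{-1/2}Z(L)$. Let $F=g(Y)e^{\mathrm itS}$, with $g$ smooth and compactly supported in $(y,\infty)$. Gaussian integration by parts, as in Stein's method, gives
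\[
\E(SF)=\E\bigl\{2\sqrt w\,G(AL)\,\partial_YF+2G(L^2+L'L)\,\partial_SF\bigr\}.
\]
We have $\E_\theta G(AL)=0$. By (\ref{G}), the two coefficients on the right tend to $0$ and $\tau^2$ in conditional $L^1$. By (b), $(Y,S)$ is conditionally tight and uniformly integrable. For any limit law, $\chi(t)=\E\{g(Y)e^{\mathrm itS}\}$ thus satisfies $\chi'(t)=-\tau^2t\chi(t)$. Together with (a), this proves (c). $\square$

\medskip
Call $A$ \emph{nearly positive} if $\|A\|=1$, its two largest eigenvalues satisfy $x_1\ge1/2$ and $x_2\le x_1/2$, and its negative part satisfies $\|A_-\|\to0$. Such a matrix is regular, with $\theta\lambda_1\le1$. Eventually all coefficients of
\begin{equation}\label{series}
K(t)=\frac{t^2}2+\sum_{n\ge3}\frac{2^{n-1}t^n}n\tr(A^n)\sum_i\lambda_i^n
\end{equation}
are nonnegative. Hence $K(t)\ge t^2/2$, $K'(t)/t$ increases, and $\theta\le a$.

\head{Lemma 3.} Let $A$ be nearly positive.
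\begin{itemize}
\item[(a)] If $\theta/a\to1$, then $-A$ is regular with saddlepoint $a\{1+o(1)\}$. For both $A$ and $-A$, $\gamma(x_j)\sim a^2$ uniformly in $j$.
\item[(b)] If $\limsup\theta/a<1$, then $\P\{Z(A)<1-a\}\le e^{-cw}\P\{Z(A)>a\}$.
\item[(c)] If $D$ is symmetric, $\|D\|=1$, and no eigenvalue of $D$ exceeds $\tr(A^3)$, then $\P\{Z(D)>a\}\le C\,\P\{Z(A)>a\}$. In particular this holds for $D=-A$.
\end{itemize}

\head{Proof.} (a) All $\gamma(x_j)\ge\{1-o(1)\}\theta^2$, and their weighted average in (\ref{saddle}) is $a\theta\sim\theta^2$. So the largest one, $\gamma(x_1)$, is asymptotic to $\theta^2$. This forces $a\sum\lambda_i^3\to0$. It follows that $\sum_i2\lambda_i^2/(1+2t\lambda_ix_j)\to1$, uniformly in $j$ and $0\le t\le2a$, which gives the claims for $-A$.

(b) For $0\le t\le2\theta$ we have $K(-t)\le\{1+o(1)\}t^2/2$. Lemma 2(a) gives $\log\P\{Z(A)>a\}\ge\theta^2/2-w-O(\log w)$. By Chernoff's bound at $t=(1+\delta)\theta$, the logarithm of the ratio of the two probabilities is at most $\delta w\{(1+\delta/2)\theta/a-1\}+o(w)$. Take $\delta$ small.

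(c) We use truncated cubes, a device of Eaton (1974) and Pinelis (1994). Let $g(x)=(x-a+1/\theta)_+^3$. The variable $Z(A)$ has the law at time one of a weighted sum of centered gamma processes, with generator
\[
\mathcal L_Ag(x)=\sum_i\lambda_i^2\int_0^\infty\!\!\int_0^1(1-t)\sum_jx_j^2\,g''(x+tu\lambda_ix_j)\,dt\ \frac{ue^{-u/2}}2\,du.
\]
The function $g''$ is increasing and convex. By Jensen's inequality, the sum over $j$ is at least $g''\{x+tu\lambda_i\tr(A^3)\}$, and the corresponding sum for $D$ is at most this value. So $\mathcal L_Dg\le\mathcal L_Ag$. Run the process for $A$ for time $t$, add an independent process for $D$ run for time $1-t$, and differentiate the expectation of $g$. This gives $\E g\{Z(D)\}\le\E g\{Z(A)\}$. Therefore $\P\{Z(D)>a\}\le\E(Y+1)_+^3\le C\P(Y>0)$, by Lemma 2. $\square$

\head{Lemma 4.} Let $Z_\alpha=Z(A_\alpha)$ be indexed by a box in $\mathbb Z$ or $\mathbb Z^2$, with corner $o$ and at most $\ell$ points per side. Suppose $\|A_\alpha-A_\beta\|^2\le\delta|\alpha-\beta|/\ell$.
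\begin{itemize}
\item[(a)] If $\delta\le Ca^{-6}$ and $A_o$ is as in Lemma 3(b), then $\P(\min Z_\alpha<-a)\le Ce^{-cw}\P(Z_o>a)$.
\item[(b)] Suppose the $A_\alpha$ are regular with saddlepoints of order $\theta$, and $\P(Z_\alpha>a)\le\bar P$. Suppose also that $w\delta\le C$ and $|\mu_{A_\alpha}(A_\alpha-A_\beta)|^2\le Cw\delta|\alpha-\beta|/\ell$. Then, for $0<\eta\le1$,
\[
\P(\max Z_\alpha>a,\ Z_o\le a-\eta/\theta)\le C\bar P(w\delta)^4\eta^{-8}.
\]
\end{itemize}

\head{Proof.} Join every point to $o$ through dyadic grids. Level $q\ge1$ has at most $4^q$ points. The matrix of each is within squared distance $C\delta2^{-q}$ of the matrix of its parent.

In (a), the chance that some increment at some level $q$ exceeds $1/(2q^2)$ in absolute value is at most $\sum_qC4^q\exp(-ca^32^{q/2}/q^2)\le Ce^{-ca^3}$. Now use Lemma 3(b) and $\P(Z_o>a)\ge e^{-Ca^2}$.

On the event in (b), some point at some level $q$ exceeds $a-\eta/\theta$ and exceeds its parent by at least $\eta/(2q^2\theta)$. Apply Lemma 2(a) and the eighth moment bound from Lemma 2(b) at that point. The probability is at most $\sum_qC4^q\bar P(w\delta2^{-q})^4q^{16}\eta^{-8}$. $\square$

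\subsection*{A.3. Proof of Theorem 1}

Write $\Lambda$ for either rate, and $T^\circ(a)$ for the corresponding rule with the true variance. Steps 1 to 5 treat $T^\circ$, and Step 6 treats the estimated variance. For the sum-type rule, Step 2 shows that $z\asymp w/H$. So $H\Lambda_2\le Ca^2e^{-ca}\to0$ holds automatically.

\head{Step 1. Reduction to local maxima.} It suffices to prove that
\begin{equation}\label{block}
\P(T^\circ\le N)\sim N\Lambda\qquad\text{whenever } H/N\to0\text{ and }N\Lambda\to0.
\end{equation}
Indeed, applying (\ref{block}) to a smaller $N$ gives $\P(T^\circ\le H)=o(N\Lambda)$. Blocks of $N$ monitoring times separated by gaps of length $H$ are independent. Hence
\[
0\le\{1-\P(T^\circ\le N)\}^j-\P\{T^\circ>j(N+H)\}\le j\,\P(T^\circ\le H).
\]
This yields the exponential limit, the bound $\E(\Lambda T^\circ)^2\le C$, and convergence of the mean.

We may assume that $\theta/a$ converges. If the limit is $1$ (the \emph{two-sided case}), we include each statistic with both signs. Otherwise (the \emph{one-sided case}), the negative signs will be removed by Lemma 4(a).

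Consider a family of signed statistics $Z_\alpha=Z(A_\alpha)$ at $N$ consecutive monitoring times, and let $E_\alpha=\{Z_\alpha>a\}$. Call two distinct indices \emph{neighbors} if their windows overlap. Let $F_\alpha$ be the event that $E_\alpha$ holds and $Z_\alpha$ exceeds all its neighbors. Ties have probability zero, so $\bigcup E_\alpha=\bigcup F_\alpha$ almost surely. For neighbors, $F_\alpha$ and $F_\beta$ are disjoint. For other pairs, $E_\alpha$ and $E_\beta$ are independent. Bonferroni's inequality gives
\begin{equation}\label{count}
0\le\sum_\alpha\P(F_\alpha)-\P\Bigl(\bigcup_\alpha E_\alpha\Bigr)\le\Bigl\{\sum_\alpha\P(E_\alpha)\Bigr\}^2.
\end{equation}
We use this only for families with $\sum\P(E_\alpha)=O(N\Lambda)$. The right side is then negligible, and so are the indices within $H$ of either end. It remains to find $\P(F_\alpha\mid E_\alpha)$.

Put $\Delta=A_\alpha-A_\beta$. If $\mu_{A_\alpha}(\Delta)>0$, Lemma 2(b) gives
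\begin{equation}\label{pair}
\P(Z_\beta\ge Z_\alpha\mid E_\alpha)\le C\exp\bigl\{-c\,\mu_{A_\alpha}(\Delta)/(\sqrt w\|\Delta\|)\bigr\}.
\end{equation}
Suppose $A_\alpha=\pm A$ and $A_\beta=\mp\tilde A$, with $A$ and $\tilde A$ nearly positive. Then $\mu_{A_\alpha}(\Delta)=w+\tr\{\tilde AA\gamma(\pm A)\}\ge w-o(w)$, and (\ref{pair}) is at most $Ce^{-c\sqrt w}$. The number of neighbors will always be bounded by a power of $w$, so neighbors of opposite sign can be ignored.

Finally, let $W_\zeta$ be a two-sided random walk from $W_\zeta(0)=0$, with independent $\mathrm N(-\zeta,2\zeta)$ steps in each direction. For a random walk $S_n$, the chance of never becoming positive is $\exp\{-\sum n^{-1}\P(S_n>0)\}$ (see Siegmund 1985, Chapter VIII). Therefore
\begin{equation}\label{walk}
\P\{W_\zeta(i)<0\text{ for all }i\ne0\}=\psi(\zeta).
\end{equation}

\head{Step 2. The sum-type rule.} By Proposition 1, $A_S$ is nearly positive. Let $A=A_S$, or $A=\pm A_S$ in the two-sided case. By Lemma 3(a), both signs then give asymptotically the same $\theta$ and $z$. Since $2x_1^2\gamma(x_1)v_1^2\le z=2f_-'\gamma(A)f_-$, (\ref{edge}) and (\ref{basic}) give $z\asymp w/H$.

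We next show that
\begin{equation}\label{driftS}
\mu_A(A-A^{[h]})\asymp w|h|/H,\qquad1\le|h|\le H.
\end{equation}
Let $g(x)=x\gamma(x)$. Let $O_{jk}$ be the inner product of eigenvector $j$ of $A$ with eigenvector $k$ of $A^{[h]}$. The two matrices have the same spectrum, and $(O_{jk}^2)$ is doubly stochastic. Therefore
\[
\mu_A(A-A^{[h]})=\sum_{j,k}O_{jk}^2\,g(x_j)(x_j-x_k)=\sum_{j,k}O_{jk}^2\int_{x_j}^{x_k}\{g(t)-g(x_j)\}\,dt.
\]
We have
\[
\frac{g(t)-g(x)}{t-x}=\sum_i\frac{2\theta^2\lambda_i^2}{(1-2\theta\lambda_it)(1-2\theta\lambda_ix)}.
\]
So each integral is at least $c\gamma(x_j)(x_j-x_k)^2$. It is at most $(x_k-x_j)\{g(x_k)-g(x_j)\}\le Cw(x_j-x_k)^2$. The sum is thus at most $Cw\|A-A^{[h]}\|^2$ and at least $cw(1-O_{11}^2)$. By the Cauchy--Schwarz inequality and (\ref{edge}), $1-O_{11}^2\ge\sum_{i\le|h|}v_i^2\ge c|h|/H$. With (\ref{shift}), this proves (\ref{driftS}).

Restrict the monitoring times to a grid of spacing $\ell$. Take $\ell=1$ if $z$ is bounded away from zero, and $\ell=\lfloor\epsilon/z\rfloor$ if $z\to0$, where $0<\epsilon<1$ is fixed. We may assume $\ell z\to\zeta\in(0,\infty]$. Each index has $O(w)$ neighbors. By (\ref{shift}) and (\ref{driftS}), the bound (\ref{pair}) at lag $i\ell$ is at most $C\exp(-c\sqrt{|i|\ell z})$. If $\zeta=\infty$, it follows that $\P(F_\alpha\mid E_\alpha)\to1$. If $\zeta<\infty$, it follows that large $|i|$ are uniformly negligible.

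For $\zeta<\infty$, apply Lemma 2(c) to finite linear combinations $L$ of the matrices $\sqrt wL_h$ with $h=i\ell$. The column bound gives $\|AL\|\le C\sqrt w\ell/H\to0$. Also $\|L^2\|\to0$, because the squared mass of $f_\pm$ on $o(H)$ coordinates is $o(1/H)$. The matrix $L_h'L_{h'}$ equals $(|h|\wedge|h'|)(f_+f_+'+f_-f_-')$ if $hh'>0$, and is zero otherwise. Hence the variables $\theta\{Z(A^{[i\ell]})-Z(A)\}$ have a jointly normal limit that is independent of $Y$ and has the covariance of $W_\zeta$. Their means converge along a subsequence, by (\ref{driftS}).

To identify the means, let $V$ be one of these limits. The pair $Z(A),Z(A^{[h]})$ is exchangeable by time reversal. So $\P(Y>0,Y+V>y)=\P(Y>y,Y+V>0)$ in the limit, for all $y>0$. This reads
\[
\E\min(e^y,e^V)=\E\min(1,e^{V+y}).
\]
Letting $y\to\infty$ gives $\E e^V=1$. The limit process is therefore $W_\zeta$, and $\P(F_\alpha\mid E_\alpha)\to\psi(\zeta)$ by (\ref{walk}).

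If $\ell=1$ because $z$ stays away from zero, (\ref{count}) now gives the required probability. Suppose $z\to0$. The argument above also applies at level $a-\eta/\theta$, where the marginal tails gain the factor $e^\eta$. Apply Lemma 4(b) to each grid interval, with $w\delta\le C\epsilon$. The probability of an exceedance at any of the $N$ times, divided by $N\Lambda_2$, then has its limit points between
\[
\psi(\epsilon)/\epsilon\qquad\text{and}\qquad e^\eta\psi(\epsilon)/\epsilon+C\epsilon^3\eta^{-8}.
\]
Let $\epsilon\to0$ and then $\eta\to0$.

In the one-sided case, the lower tail is negligible in $\Lambda_2$ by Lemma 3(b). Lemma 4(a), on intervals of length $\lceil H/a^6\rceil$, bounds the chance of a negative exceedance by $Ca^6e^{-cw}N\Lambda_2=o(N\Lambda_2)$. This proves (\ref{block}) for the sum-type rule.

\head{Step 3. Geometry of the max-type field.} Let $\alpha=(t,n)$ split its window into a shorter block $I$ and a longer block $J$. Put $m=|I|=k\wedge(H-k)$ and $y=m/H$. Let $\Pi_I$ be the projection onto vectors that are supported on $I$ and sum to zero. Comparing entries shows that
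\begin{gather}
A_\alpha=x_1\Bigl(vv'-\frac{1-y}{m-1}\Pi_I-\frac y{H-m-1}\Pi_J\Bigr),\label{spec}\\
v=v_\alpha=\sqrt{\frac{1-y}m}\,\one_I-\sqrt{\frac y{H-m}}\,\one_J,\qquad
x_1^{-2}=1+\frac{(1-y)^2}{m-1}+\frac{y^2}{H-m-1}.\notag
\end{gather}
In particular,
\begin{equation}\label{sizes}
\|A_\alpha\|_{\rm op}=x_1\le1-c/m,\qquad\tr(A_\alpha^3)\ge1-C/m,\qquad\|A_\alpha-vv'\|^2\le C/m.
\end{equation}

Let $m\to\infty$, so that $A_\alpha$ is nearly positive. If $K_0$ is the cumulant function for $vv'$, then $0\le K'(t)-x_1K_0'(x_1t)\le(1-x_1^2)t$. Since $K_0'(t)/t$ is increasing and at least $1$, the saddlepoint of $A_\alpha$ is asymptotic to the $\theta$ in the definition of $\Lambda_1$. Also $\gamma(x_1)\sim w$, by (\ref{saddle}) and (\ref{basic}).

The matrix $\Delta=A_\alpha-A_\beta$ has zero diagonal, so $|\tr(\Delta\Pi_I)|=|\one_I'\Delta\one_I|/m\le\|\Delta\|$. The same holds for $J$. Moreover $\tr(\Delta A_\alpha)=\|\Delta\|^2/2$. Hence (\ref{spec}) gives
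\begin{equation}\label{driftM}
\mu_{A_\alpha}(\Delta)=\{1+o(1)\}\,w\|\Delta\|^2/2+O(w\|\Delta\|/m).
\end{equation}
In the two-sided case this also holds when both matrices are negated.

Now let $\beta=(t+i,n+j)$ with $h=|i|+|j|\le m/2$. Choose the sign of $v_\beta$ to match the blocks of $v_\alpha$, and put $\delta_\beta=v_\beta-v_\alpha$. Up to a vector of norm $O(h/m)$, $\delta_\beta$ is obtained by moving the three jumps of the step function $v_\alpha$. The jump at $t$ has squared size $s_{1y}/H$ and moves by $i$. The jumps at $n-H$ and $n$ have squared sizes adding to $s_{2y}/H$, and both move by $j$. The projections in (\ref{spec}) change by $O(\sqrt h)$ in norm. Therefore
\begin{equation}\label{local}
\|A_\beta-A_\alpha-\delta_\beta v'-v\delta_\beta'\|\le Ch/m,\qquad\|A_\beta-A_\alpha\|^2\le Ch/m.
\end{equation}

For $m<H/2$, let $\alpha^*$ be the index with the same short block and with the long block on the other side. If $y\to0$, then $\delta^*=v_{\alpha^*}-v_\alpha$ has squared norm $2y$ and entries $o(m^{-1/2})$. For bounded $h$, (\ref{spec}) gives
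\begin{equation}\label{echo}
\|A_{\beta^*}-A_\alpha-(\delta_\beta+\delta^*)v'-v(\delta_\beta+\delta^*)'\|=o(m^{-1/2}+y^{1/2}).
\end{equation}

\head{Step 4. Negligible splits.} Put $P_k^\pm=\P\{\pm Z(A_k)>a\}$ and $m_0=\min(w,H/2)$. Fix a small $\epsilon>0$ and a large $M$. We show that splits outside the range
\begin{equation}\label{range}
\epsilon m_0\le m\le Mw
\end{equation}
contribute $O(\epsilon+1/M)N\Lambda_1$ to both sides of (\ref{block}), with a constant that does not depend on $\epsilon$ or $M$. Note that $\omega(k/H)\asymp\min\{1,(w/m)^2\}$. So there is $k_0\in[m_0/2,m_0]$ with $P_{k_0}^+\le C\Lambda_1/m_0$.

If $m<\epsilon m_0$, then (\ref{sizes}) and Lemma 3(c) give $P_k^\pm\le CP_{k_0}^+$. The sum over these $k$ is at most $C\epsilon\Lambda_1$, and a union bound suffices.

Splits with $m>w$ exist only if $m_0=w$. Put $P_0=\P\{Z(vv')>a\}$. Lemma 3(c) gives $P_k^\pm\le CP_0$. Apply Lemma 2(b) with $A=vv'$ and $D=A_{k_0}-vv'$, where $v$ belongs to $k_0$. Both $\mu_A(D)=w(x_1-1)$ and $\sqrt w\|D\|$ are bounded. Hence $P_0/2\le\P\{Z(A_{k_0})>a-C/\theta\}$, and Lemma 2(a) yields
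\[
P_k^\pm\le C\Lambda_1/w\qquad(m>w).
\]
The terms of $\Lambda_1$ with $m>Mw$ therefore sum to at most $C\Lambda_1/M$.

To bound their exceedances, cover the indices with $2^q\le m<2^{q+1}$ by $O(Nw^22^{-q})$ boxes of side $\lceil2^q/w\rceil$ in the coordinates $(k,n)$. By (\ref{driftM}), (\ref{local}) and Lemma 4(b) with $\eta=1$, each box contains a positive exceedance with probability at most $C\Lambda_1/w$. In the two-sided case the same holds for negative exceedances. Summing over $2^q\ge Mw/2$ gives $CN\Lambda_1/M$.

In the one-sided case we must also remove negative exceedances with $m\ge\epsilon m_0$. Use boxes of side $\lceil2^q/a^6\rceil$, of which there are $O(Na^6)$ in all. Since $P_k^+\le C\Lambda_1$ for every $k$, Lemma 4(a) gives total probability $o(N\Lambda_1)$. The corresponding terms of $\Lambda_1$ are negligible by Lemma 3(b).

\head{Step 5. Local maxima of the max-type field.} We keep only the splits in (\ref{range}), and constants may now depend on $\epsilon$ and $M$. Here $\omega\ge c$, so $\sum\P(E_\alpha)=O(N\Lambda_1)$. All retained values of $m$ are of order $m_0$. We may assume that $H/w$ and $H/w^2$ converge in $[0,\infty]$. For a sequence of retained indices $\alpha$, we may also assume that
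\[
ws_{1y}/H\to\zeta_1\in(0,\infty],\qquad ws_{2y}/H\to\zeta_2\in(0,\infty],\qquad w/s_{1y}\to\zeta_3\in[0,\infty].
\]
Suppose first that $H\le w^4$, so that the number of neighbors is bounded by a power of $w$.

\emph{Distant neighbors.} Let $d$ be the lattice distance from $\beta$ to $\alpha$ if $H=O(w)$, and to $\{\alpha,\alpha^*\}$ if $H/w\to\infty$. We claim that, for $d$ above a constant,
\begin{equation}\label{sep}
\|A_\alpha-A_\beta\|^2\ge c\min(1,d/m).
\end{equation}
If $H=O(w)$, all three jumps of $v_\alpha$ have size at least $cm^{-1/2}$. One of them is at distance at least $c\min(d,m)$ from every jump of $v_\beta$. If $H/w\to\infty$, the jumps at the ends of the short block have size at least $cm^{-1/2}$, and the third jump is $o(m^{-1/2})$. One end of $I$ is then at distance at least $c\min(d,m)$ from both ends of the short block of $\beta$. In either case, the coordinates near that jump give $|v_\alpha\pm v_\beta|^2\ge c\min(1,d/m)$. The last bound in (\ref{sizes}) now proves (\ref{sep}).

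By (\ref{pair}), (\ref{driftM}) and (\ref{sep}), the conditional chance that a neighbor with $d\ge d_0$ exceeds $Z_\alpha$ is at most $C\sum_{d\ge d_0}de^{-c\sqrt d}+o(1)$. So only bounded $d$ matter.

\emph{Neighbors near $\alpha$.} If $H/w\to0$, then $\|\Delta\|^2\asymp1/m$ for bounded $d\ge1$, and (\ref{pair}) tends to zero. Thus $\P(F_\alpha\mid E_\alpha)\to1$, and also $\omega\to1$.

Otherwise $m\asymp w$, and $\zeta_1,\zeta_2$ are finite. Apply Lemma 2(c) to linear combinations of $L=\sqrt w\,\delta_\beta v'$. Its hypotheses hold by (\ref{spec}), because $v'\delta_\beta=-|\delta_\beta|^2/2=O(1/w)$. By (\ref{driftM}) and (\ref{local}), the variables $\theta(Z_\beta-Z_\alpha)$ are asymptotically jointly normal, with means $-w|\delta_\beta|^2$ and covariances $2w\delta_\beta'\delta_{\beta'}$. By the description of $\delta_\beta$ in Step 3, their limit is
\[
W_{\zeta_1}(i)+\tilde W_{\zeta_2}(j),
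\]
with independent walks. This field is negative off the origin exactly when both walks are. By (\ref{walk}), that has probability $\psi(\zeta_1)\psi(\zeta_2)$.

\emph{Neighbors near $\alpha^*$.} If $H=O(w)$, these are already covered by (\ref{sep}), and $\zeta_3=\infty$. If $H/w\to\infty$, there are three cases.

(i) Let $H/w^2\to0$, so that $\zeta_3=\infty$. By (\ref{echo}), $w\|\Delta\|^2\sim4wy\to\infty$ for these neighbors. They are negligible by (\ref{pair}) and (\ref{driftM}).

(ii) Let $H\asymp w^2$, so that $0<\zeta_3<\infty$. Then $w|\delta^*|^2\to2\zeta_3$ and $w\delta_\beta'\delta^*\to0$. Include $\sqrt w\,\delta^*v'$ in the linear combinations above. By (\ref{echo}), the limit at $\beta^*$ is $W_{\zeta_1}(i)+\tilde W_{\zeta_2}(j)+V$, where $V\sim\mathrm N(-2\zeta_3,4\zeta_3)$ is independent of the walks. The only further requirement for $F_\alpha$ is $V<0$, which has probability $\Phi(\sqrt{\zeta_3})$.

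In all cases so far, $\P(F_\alpha\mid E_\alpha)=\omega(k/H)+o(1)$.

(iii) Let $H/w^2\to\infty$, so that $\zeta_3=0$. Then $\|A_\alpha-A_{\alpha^*}\|=o(w^{-1/2})$. By (\ref{driftM}) and Lemma 2(a,b), $\P(E_\alpha\setminus E_{\alpha^*})=o\{\P(E_\alpha)\}$. We may therefore delete all splits with $k<H/2$, at a cost $o(N\Lambda_1)$. In the remaining family, $\P(F_\alpha\mid E_\alpha)\to\psi(\zeta_1)\psi(\zeta_2)$. Since $P_k^\pm=P_{H-k}^\pm$ and $\Phi(0)=1/2$, the total again agrees with $\Lambda_1$.

\emph{Very long windows.} It remains to treat $H>w^4$. Make the deletion in (iii), and now call two indices neighbors only if their short blocks meet. There are $O(w^2)$ neighbors, and the evaluation of $\P(F_\alpha\mid E_\alpha)$ is unchanged.

Let $A_\alpha^0$ be the restriction of $A_\alpha$ to $I\times I$, rescaled to norm one, and put $E_\alpha^0=\{Z(A^0_\alpha)>a\}$. This matrix has the form (\ref{spec}) with $y=0$, up to sign. So it is regular, with saddlepoint asymptotic to $\theta$. We have $w\|A_\alpha-A_\alpha^0\|\le Cw\sqrt y\to0$, and always $|\mu_A(D)|\le Cw\|D\|$. Lemma 2(a,b), applied to both matrices, gives $\P(E_\alpha\triangle E_\alpha^0)=o\{\P(E_\alpha)\}$. For indices that are not neighbors, $E_\alpha^0$ and $E_\beta^0$ are independent. Bonferroni's inequality for the events $F_\alpha\cap E_\alpha^0$ then gives (\ref{count}) with an additional error $o(N\Lambda_1)$.

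Letting $\epsilon\to0$ and $M\to\infty$ proves (\ref{block}) for the max-type rule.

\head{Step 6. The estimated variance.} Put $R^2=\widetilde{\tr(\Sigma^2)}/\tr(\Sigma^2)$, so that the actual stopping time is $T=T^\circ(aR)$. Let $\mathcal D$ be the space of symmetric $n_0\times n_0$ matrices with zero diagonal and zero row sums. Its dimension is $d=n_0(n_0-3)/2$. For an orthonormal basis $D_1,\ldots,D_d$,
\[
R^2=\frac1d\sum_{j=1}^dZ(D_j)^2,\qquad\text{that is,}\qquad R=d^{-1/2}\sup_{D\in\mathcal D,\ \|D\|=1}Z(D).
\]
This is the U-centering of Sz\'ekely and Rizzo (2014). To verify it, note that $(2d)^{-1}\sum Z(D_j)^2$ is a permutation invariant quadratic form in the products $X_i'X_j$, $i\neq j$. It is therefore a combination of the three averages in (\ref{est}). It is unbiased for $\tr(\Sigma^2)$ for all $\mu_0$ and $\Sigma$, and this determines the three coefficients.

Regard $R$ as a function of an $n_0\times p$ standard normal matrix $\Xi$. Its gradient has norm at most $2d^{-1/2}\|\Xi\Sigma\|_{\rm op}$. We use two standard facts:
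\begin{itemize}
\item $\|F-\E F\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ for locally Lipschitz $F$ and $q\ge2$ (Pisier 1986);
\item $\E\|\Xi\Sigma\|_{\rm op}\le\|\Sigma\|+\sqrt{n_0}\lambda_1$ (Gordon 1985).
\end{itemize}
Apply the first to the $\lambda_1$-Lipschitz function $\|\Xi\Sigma\|_{\rm op}$ and then to $R$. Since $\E R^2=1$, we obtain
\begin{equation}\label{R}
\|R-1\|_{L^q}\le C(\sqrt q\,\kappa+q\lambda_1/n_0),\qquad\kappa=1/n_0+\lambda_1/\sqrt{n_0}.
\end{equation}
As $w\le a^2$ and $w\lambda_1\le a$, the assumption $n_0/a^2\to\infty$ gives $w\kappa\to0$. Thus $w(R-1)\to0$ in probability.

If $\theta|a'-a|\to0$, then $\Lambda(a')\sim\Lambda(a)$. Indeed, the saddlepoints at the two levels are asymptotically equal because $K'(t)/t$ increases. The same then holds for $w$, for $\gamma(x_j)$ with $j\ge2$, and by (\ref{saddle}) for $\gamma(x_1)$. The tail probabilities are handled by Lemma 2(a), Lemma 3(a,b) and the bound for $m<\epsilon m_0$ in Step 4. With probability tending to one, $T$ lies between $T^\circ(a-\eta/\theta)$ and $T^\circ(a+\eta/\theta)$, where $\eta\to0$ slowly. This proves the exponential limit for $\Lambda T$.

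For convergence of the mean we bound $\E(\Lambda T)^2$. Eventually $\Lambda(x)\le2\Lambda(a)$ for all $x\ge a$. Otherwise continuity would give $x>a$ with $\Lambda(x)=2\Lambda(a)$, and the result for $T^\circ$ would contradict $T^\circ(x)\ge T^\circ(a)$. Steps 1 to 5 therefore apply uniformly in $x\ge a$, and $\E\{T^\circ(x)^2\}\le C/\Lambda(x)^2$.

For a nearly positive matrix, Lemma 2(a) shows that raising the level from $x$ to $x+1/\theta(x)$ lowers the upper tail by a factor at most $e^2$, uniformly in $x\ge a$. Also $\theta\{a(1+u)\}\le\min\{(1+u)\theta(a),1/\lambda_1\}$. Iteration gives, for $u\ge0$,
\[
\Lambda\{a(1+u)\}\ge c\Lambda(a)e^{-J(u)},\qquad J(u)=C\min\{wu(1+u),\ au/\lambda_1\}.
\]
Here we used that the upper tails of nearly positive matrices carry a fixed fraction of $\Lambda(a)$, by Lemma 3(c) and Step 4. We also used that $\omega$ increases with the level and that $\psi(z)\asymp\min(1,w/H)$.

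After $H$ monitoring steps the windows are independent of $R$. Hence
\[
\E(\Lambda T)^2\le2(H\Lambda)^2+C\,\E e^{2J(|R-1|)}.
\]
By (\ref{R}), $|R-1|$ is stochastically at most $C(\kappa\sqrt{\mathcal E}+\lambda_1\mathcal E/n_0)$, where $\mathcal E-2$ is standard exponential. Use $J(u_1+u_2)\le J(2u_1)+J(2u_2)$, with the first bound in $J$ for $u_1$ and the second for $u_2$. The exponent is then at most $C(w\kappa+w\kappa^2+a/n_0)\mathcal E=o(1)\mathcal E$. So $\E(\Lambda T)^2\le C$, and Theorem 1 follows. $\square$

\subsection*{A.4. Proof of Theorem 2}

The function $\omega$ has bounded total variation, and $\sum_k\omega(k/H)\to\infty$. Thus $\Lambda_1^G$ is asymptotic to the sum defining $\Lambda_1$, with $w$ replaced by $a^2$ and each probability replaced by $2\Phi(-a)$. Likewise $\Lambda_2^G\sim2\Phi(-a)\,\psi[6a^2/\{(\pi^2-9)H\}]$.

If $\theta/a\to1$, the weights in $\Lambda_r$ and $\Lambda_r^G$ are asymptotically equal, by Lemma 3(a) and (\ref{edge}). In general they differ by at most a power of $a$. The terms with $m<\epsilon m_0$ form a fraction $O(\epsilon)$ of both $\Lambda_1$ and $\Lambda_1^G$, as in Step 4; that bound did not use $H\Lambda_1\to0$. It remains to study
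\[
Q=\P\{|Z(A)|>a\}/\{2\Phi(-a)\}
\]
for nearly positive $A$. Put $\tilde K(t)=K(t)-t^2/2$ and $u=2\theta\lambda_1x_1$. Lemma 2(a) gives
\[
Q\ge cs^{-1}\exp\{(a-\theta)^2/2+\tilde K(\theta)\}.
\]

If $\lim\theta/a<1$, then $Q\ge e^{ca^2}$, and so $\Lambda_r/\Lambda_r^G\to\infty$.

Suppose $\theta/a\to1$ and $u\to1$. By (\ref{series}), $e^{\tilde K(\theta)}\ge c(1-u)^{-1/2}$. The $r_{ij}$ lie in $[1-o(1),(1-u)^{-1}]$, and their mean with weights $2\lambda_i^2x_j^2$ is $a/\theta\to1$. Their weighted mean square is therefore $s^2=o\{(1-u)^{-1}\}$. Hence $Q\to\infty$.

Suppose finally that $\theta/a\to1$ and $\lim u<1$. Then $s\to1$, and $Q\to\infty$ if $\tilde K(\theta)\to\infty$. If $\tilde K(\theta)$ is bounded, so is $a^3\rho$. Then (\ref{series}) gives $\tilde K'(t)=O(1/a)$ for $|t|\le(1+c)a$, so the saddlepoints of $\pm A$ are $a+O(1/a)$. Both tilted laws are asymptotically normal, because $\lambda_1\to0$ and the $r_{ij}$ are bounded. Lemmas 1 and 2(a) now give
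\[
Q\sim\tfrac12\{e^{\tilde K(a)}+e^{\tilde K(-a)}\}\ \ge\ \cosh\{\sqrt2\,a^3\rho\,\tr(A^3)/3\}.
\]
The inequality holds because the coefficients in (\ref{series}) are nonnegative, and the argument of $\cosh$ is the cubic term.

If $a^3\rho$ is bounded and $a\lambda_1\to0$, we are in this last case and the higher terms tend to zero. The inequality is then an asymptotic equality. Note that $a^3\rho\to0$ implies $a\lambda_1\to0$. Finally, $\tr(A_k^3)\to1$ as $m\to\infty$, and $\tr(A_S^3)\to t_2$ because $\sum_j\{j(j+1)\}^{-3}=10-\pi^2$. All assertions of Theorem 2 follow. $\square$

\section*{Reference}
\begin{description}
\setlength{\itemsep}{1pt}
\item Anderson, T. W. and Darling, D. A. (1952), ``Asymptotic theory of certain goodness of fit criteria based on stochastic processes,'' \textit{The Annals of Mathematical Statistics}, 23, 193--212.
\item Chen, H. (2019), ``Sequential change-point detection based on nearest neighbors,'' \textit{The Annals of Statistics}, 47, 1381--1407.
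\item Chen, S. X. and Qin, Y. L. (2010), ``A two-sample test for high-dimensional data with applications to gene-set testing,'' \textit{The Annals of Statistics}, 38, 808--835.
\item Chu, L. and Chen, H. (2018), ``Sequential change-point detection for high-dimensional and non-Euclidean data,'' arXiv:1810.05973.
\item Eaton, M. L. (1974), ``A probability inequality for linear combinations of bounded random variables,'' \textit{The Annals of Statistics}, 2, 609--614.
\item Gordon, Y. (1985), ``Some inequalities for Gaussian processes and applications,'' \textit{Israel Journal of Mathematics}, 50, 265--289.
\item H\"usler, J. and Reiss, R.-D. (1989), ``Maxima of normal random vectors: between independence and complete dependence,'' \textit{Statistics \& Probability Letters}, 7, 283--286.
\item Li, J. (2021), ``Max-type and sum-type procedures for online change-point detection in the mean of high-dimensional data,'' arXiv:2107.11931.
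\item Li, J., Chen, L., Wang, W. and Wu, W. B. (2022), ``$\ell^2$ inference for change points in high-dimensional time series via a two-way MOSUM,'' arXiv:2208.13074.
\item Li, L. and Li, J. (2023), ``Online change-point detection in high-dimensional covariance structure with application to dynamic networks,'' \textit{Journal of Machine Learning Research}, 24(51), 1--44.
\item Pickands, J. (1969), ``Upcrossing probabilities for stationary Gaussian processes,'' \textit{Transactions of the American Mathematical Society}, 145, 51--73.
\item Pinelis, I. (1994), ``Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition,'' \textit{The Annals of Statistics}, 22, 357--368.
\item Pisier, G. (1986), ``Probabilistic methods in the geometry of Banach spaces,'' \textit{Lecture Notes in Mathematics}, 1206, 167--241.
\item Ray Choudhury, J. and Xie, Y. (2026), ``High-dimensional robust change-point detection via angular kernel statistics,'' arXiv:2605.25855.
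\item Sato, K. (1999), \textit{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press.
\item Siegmund, D. (1985), \textit{Sequential Analysis: Tests and Confidence Intervals}, Springer.
\item Siegmund, D. and Venkatraman, E. S. (1995), ``Using the generalized likelihood ratio statistic for sequential detection of a change-point,'' \textit{The Annals of Statistics}, 23, 255--271.
\item Siegmund, D., Yakir, B. and Zhang, N. R. (2011), ``Detecting simultaneous variant intervals in aligned sequences,'' \textit{The Annals of Applied Statistics}, 5, 645--668.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2014), ``Partial distance correlation with methods for dissimilarities,'' \textit{The Annals of Statistics}, 42, 2382--2412.
\item Wu, W. B. (2026), ``Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence,'' arXiv:2612.02796.
\item Xie, Y. and Siegmund, D. (2013), ``Sequential multi-sensor change-point detection,'' \textit{The Annals of Statistics}, 41, 670--692.
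\item Yamazato, M. (1978), ``Unimodality of infinitely divisible distribution functions of class $L$,'' \textit{The Annals of Probability}, 6, 523--531.
\end{description}

\end{document}
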